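\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp bounds on the value of outcome feedback for a restricted mean in budget-constrained sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A common Bernoulli mean is to be estimated, under squared loss and a hard budget, through channels whose response probabilities are unknown. Let $V_R$ be the minimax risk of designs that adapt only to response indicators, and $V_F$ that of designs that also adapt to outcomes. Tao (2026) proved that $V_F=V_R$ in symmetric experiments when the mean ranges over $[0,1]$. We determine how far this equality can fail when the mean is known to lie in a set $P$. For every $P$ and every experiment, $V_F\ge V_R^2$. If $P\subseteq[1/5,4/5]$, the bound improves to a constant times $V_R^2\log(1/V_R)$. This order is attained by symmetric experiments with a growing number of channels and four-point sets $P$ that vary with the experiment. Outcome feedback can therefore square the minimax risk, up to a logarithm, although all channels deliver the same outcome distribution. For each fixed finite $P\subset(0,1)$ with at least two points, the smallest ratio $V_F/V_R$ over all experiments has exact order $L^{5/6}\exp(-\kappa L^{1/3})$, where $L=\log(1/V_R)$ and $\kappa$ is explicit. Both laws also hold for Bayes risks under product priors. Under correlated priors with the mean in $[1/5,4/5]$, outcome feedback can lower a Bayes risk $b$ to $\exp(-\Theta(1/b))$, and no further.
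\end{abstract}

\section{Introduction}
How much can a design gain by looking at its outcomes? When different actions measure different things, early outcomes indicate which measurement is worth making. Suppose instead that all actions sample the same distribution and differ only in their cost and their chance of producing an observation. The design then controls nothing but the sample size, and one might expect process data to be all that it needs.

\citet{tao2026} gave this expectation an exact form. In that model a Bernoulli mean $p$ is estimated through channels with known costs and unknown response probabilities, under a budget that binds on every path. Outcome feedback has no Bayes value when $p$ has a Beta prior independent of the response probabilities. It has no minimax value over $p\in[0,1]$ when the possible response vectors form one orbit of a group of cost-preserving permutations. In the opposite direction, Tao gives a correlated prior under which it lowers the Bayes risk by about $1.6\%$.

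This paper asks what survives when the same channels, budget and loss are combined with other prior knowledge about $p$. The equalities can fail by an unbounded factor, even under the symmetry hypothesis, but weaker comparisons hold in every experiment. Write $V_R,V_F$ for the minimax risks over $p\in P$ without and with outcome feedback, and $b_R,b_F$ for the Bayes risks. The results are as follows.
\begin{enumerate}
\item \emph{Reduction to optimal stopping} (Proposition~\ref{prop:reduce}). The ratio $V_F/V_R$ is bounded below by the value of a stopping problem for one Bernoulli sequence. The channels, costs and budget enter only through its horizon.
\item \emph{A square law} (Theorems~\ref{thm:square} and~\ref{thm:example}). Always $V_F\ge V_R^2$. For $P\subseteq[1/5,4/5]$ we have $V_F\ge cV_R^2\log(1/V_R)$, and a family of symmetric experiments with four-point sets $P$ attains this order.
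\item \emph{The exact order for a fixed finite set} (Theorem~\ref{thm:finite}). For finite $P\subset(0,1)$ with at least two points, $V_F/V_R\ge c_PL^{5/6}\exp(-\kappa L^{1/3})$ with $L=\log(1/V_R)$. Symmetric experiments with a growing number of channels again attain the order. For $P=\{1/5,4/5\}$, thirteen fixed channels already make $V_R/V_F$ grow faster than any power of the budget.
\item \emph{Bayes risks} (Theorem~\ref{thm:joint}). The preceding bounds also hold under product priors. Under an arbitrary joint prior with $p\in[1/5,4/5]$, the sharp comparison is instead $b_F\ge\exp(-O(1/b_R))$.
\end{enumerate}
The lower bounds rest on one observation: a fully adaptive policy that is fed a fixed string of fictitious outcomes is a response-only policy. Any limitation of response-only designs therefore constrains it along every outcome sequence. The examples let the outcomes decide when to give up a guaranteed sample for a search that usually yields a much larger one.

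Section~\ref{sec:model} describes the model and Section~\ref{sec:reduce} proves the reduction. Sections~\ref{sec:square}, \ref{sec:finite} and~\ref{sec:joint} treat general sets, finite sets and correlated priors. Section~\ref{sec:discussion} records the limitations. A random-walk estimate is proved in the appendix.

\subsection{Relation to existing work}
The closest work is \citet{tao2026}, from which we take the model and the information classes. Our examples show that Proposition~3.1 and Theorem~4.1 there do not extend to general product priors or parameter sets, even up to a constant factor. Our Bayes bounds quantify how far the gap in Proposition~7.1 there can be enlarged. Minimax problems with a random sample size that the statistician does not control are studied by \citet{he1990} and \citet{jokiel2002}.

Adaptivity has been studied extensively in hypothesis testing. For two known channels, \citet{hayashi2009} shows that it does not improve the Chernoff exponent, while \citet{harrow2010} give classical examples with a finite-sample gain. For composite hypotheses, \citet[Example~12]{bergh2023} double the Stein exponent by using a first observation to identify the informative input. The policies in Sections~\ref{sec:square} and~\ref{sec:joint} follow that familiar two-stage pattern. In Section~\ref{sec:square}, however, no channel is specially informative about any value of $p$. The gain comes entirely from the distribution of the sample size, and the factor two in the exponent is shown to be the largest possible.

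For finite $P$ we use the tilting of \citet{chernoff1952}, which turns the design problem into one of keeping a random walk away from the origin. \citet{gurel2014} show that bounded control of the variance changes such probabilities by polynomial factors. Our example can in effect halt the walk. The cube-root boundary and the sine martingales used to analyse it come from work on critical branching Brownian motion with absorption \citep{kesten1978,berestycki2014}. We prove the discrete-time estimate that we need directly.

\section{Model and information classes}\label{sec:model}
An \emph{experiment} consists of $H$ channels with costs $c_h>0$, a budget $B$, and a nonempty set $\Gamma\subseteq[0,1]^H$. The unknown parameter is $(p,\rho)\in P\times\Gamma$, where $P\subseteq[0,1]$ is nonempty. A contact to channel $h$ costs $c_h$ and independently produces a response with probability $\rho_h$. The $k$th response reveals $Y_k$, where $Y_1,Y_2,\ldots$ are independent Bernoulli$(p)$ variables, independent of the response mechanism. At every history a policy either stops or contacts a channel that it can still afford. Let $N$ be the final number of responses. An estimate $d\in[0,1]$ may use the whole history and incurs loss $(d-p)^2$.

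A \emph{response-only} policy bases its decisions on channel labels and response indicators. A \emph{full} policy may also use the revealed outcomes. Both may use an independent random seed. We call a deterministic policy a \emph{tree}; there are finitely many. The minimax risks of the two classes over $P\times\Gamma$ are $V_R$ and $V_F$. Their optimal Bayes risks under a given prior are $b_R$ and $b_F$, and these are attained by trees. Clearly $V_F\le V_R\le1/4$ and $b_F\le b_R\le1/4$. Risks are continuous in $(p,\rho)$, so we may and do take $P$ and $\Gamma$ compact.

An experiment is \emph{symmetric} if $\Gamma$ is a single orbit of a group of cost-preserving channel permutations. This is the hypothesis under which \citet[Theorem~4.1]{tao2026} proves $V_F=V_R$ for $P=[0,1]$. Our main examples are assembled from two components. A \emph{sure channel} has response probability one. A \emph{bank} is a set of channels of equal cost in which one \emph{live} channel has a specified response probability and the others never respond. The positions of the live channels are unknown, and all combinations are allowed. Such an experiment is symmetric under the permutations within banks.

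Let $r(k)$ be the minimax risk over $P$ from a fixed sample of size $k$. For a prior $G$ on $P$, put
\[
 U_k=\Var_G(p\mid Y_1,\ldots,Y_k),\qquad r_G(k)=\E_GU_k.
\]
Then $(U_k)$ is a supermartingale, $r$ and $r_G$ are nonincreasing, and the minimax theorem gives $r(k)=\max_Gr_G(k)$. Also $r(0)\le1/4$ and $r(k)\le1/(4k)$ for $k\ge1$. Under a product prior $G\times\nu$, the response history of a response-only tree is independent of $(p,Y_1,Y_2,\ldots)$. Hence
\begin{equation}\label{eq:bR}
 b_R=\min_{\T}\E_\nu^{\T}r_G(N),
\end{equation}
where $\T$ ranges over response-only trees.

Write $f_p(y)$ for the probability of a binary string $y$. If $p,p'\in[1/5,4/5]$, every estimator based on $k$ outcomes satisfies
\begin{equation}\label{eq:twopoint}
 \E_p(d-p)^2+\E_{p'}(d-p')^2
 \ge\frac{(p-p')^2}{2}\sum_y\min\{f_p(y),f_{p'}(y)\}
 \ge\frac{(p-p')^2}{4}e^{-7k(p-p')^2}.
\end{equation}
The last step uses $\sum_y\min\{f_p,f_{p'}\}\ge\frac12e^{-kD(p\|p')}$ \citep[Lemma~2.6]{tsybakov2009} and the bound $D(p\|p')\le(p-p')^2/[p'(1-p')]$ on the Bernoulli Kullback--Leibler divergence. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

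\section{Reduction to optimal stopping}\label{sec:reduce}
Stopping times below refer to the sequence $Y_1,Y_2,\ldots$ and may equal zero.

\begin{proposition}[Stopping reduction]\label{prop:reduce}
Suppose $V_R>0$. Let $w\ge r$ be a nonincreasing sequence, and let $n\ge0$ satisfy $w(n)>0$ and $w(n+1)\le V_R/2$. Then, for every prior $G$ on $P$,
\begin{equation}\label{eq:reduce}
 V_F\ge\frac{V_R}{2}\,\min_{\tau\le n}\E_G\frac{U_\tau}{w(\tau)}.
\end{equation}
For a given product prior $G\times\nu$, the same statement holds with $(V_F,V_R,r)$ replaced by $(b_F,b_R,r_G)$.
\end{proposition}
\begin{proof}
Put $W=V_R$ in the minimax case and $W=b_R$ in the Bayes case. We first find a prior $\nu$ on $\Gamma$ such that
\begin{equation}\label{eq:alltrees}
 \E_\nu^{\T}w(N)\ge W\qquad\text{for every response-only tree }\T.
\end{equation}
In the Bayes case the given $\nu$ works, by \eqref{eq:bR}. In the minimax case, follow any mixture of response-only trees by the minimax estimator for the realized sample size. Its worst risk is at most $\max_\rho\E_\rho w(N)$, so this maximum is at least $V_R$ for every mixture. The minimax theorem, with finitely many trees and compact $\Gamma$, supplies $\nu$.

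Since $V_F\ge b_F$, it now suffices to bound the Bayes risk of a full tree $\T$ under $G\times\nu$. For a binary sequence $y$, let $\T^y$ be the response-only tree that runs $\T$ and gives it $y_k$ in place of the $k$th outcome. Put
\[
 a_k(y)=\Pp_\nu^{\T^y}(N=k).
\]
This depends only on $y_1,\ldots,y_k$. Given $p$, the probability that $\T$ ends with a channel and response history $\zeta$ and outcomes $y_1,\ldots,y_k$ is $\Pp_\nu^{\T^y}(\zeta)f_p(y_1,\ldots,y_k)$. The first factor does not involve $p$, so the posterior variance at that leaf is $U_k$. Thus every estimator after $\T$ has Bayes risk at least
\begin{equation}\label{eq:leaves}
 \E_G\sum_{k=0}^na_k(Y)U_k.
\end{equation}

Apply \eqref{eq:alltrees} to $\T^y$. The values $N>n$ contribute at most $W/2$. Therefore the adapted nondecreasing process
\[
 F_k=\frac2W\sum_{i=0}^ka_i(Y)w(i)
\]
satisfies $F_n\ge1$ on every outcome sequence. For $0<u<1$, the time $\tau_u=\min\{k:F_k\ge u\}$ is a stopping time bounded by $n$. The set of $u$ with $\tau_u=k$ has length at most $2a_k(Y)w(k)/W$. Consequently
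\[
 \int_0^1\frac{U_{\tau_u}}{w(\tau_u)}\,du\le\frac2W\sum_{k=0}^na_k(Y)U_k.
\]
Taking expectations and comparing with \eqref{eq:leaves} proves the result.
\end{proof}

\begin{remark}\label{rem:interval}
If $P$ contains a nondegenerate interval $I$, then $V_F\ge c_IV_R$ in every experiment. Take $w(k)=1/(k+1)$ and $G$ uniform on $I$. The posterior is a Beta law truncated to $I$, and Laplace's method gives $(k+1)U_k\to p(1-p)$ almost surely. Every $U_k$ is positive, so $\E_G\inf_k(k+1)U_k>0$. This bounds the minimum in \eqref{eq:reduce} from below for all $n$.
\end{remark}

\section{A sharp square law}\label{sec:square}
\begin{theorem}[Universal lower bound]\label{thm:square}
For every experiment and every $P\subseteq[0,1]$,
\begin{equation}\label{eq:square}
 V_F\ge V_R^2.
\end{equation}
If $P\subseteq[\eta,1-\eta]$ with $0<\eta\le1/3$, and $V_R>0$, then
\begin{equation}\label{eq:squarelog}
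 V_F\ge\frac{V_R^2\log(1/V_R)}{4\log(1/\eta)}.
\end{equation}
The same inequalities hold for $b_F,b_R$ under every product prior on $P\times\Gamma$.
\end{theorem}
\begin{proof}
We may assume $V_R>0$. Since $r(0)\ge V_R$ and $r(k)\to0$, there is a largest $n$ with $r(n)>V_R/2$. Use Proposition~\ref{prop:reduce} with this $n$ and $w=r$. Let $G_*$ satisfy $r_{G_*}(n)=r(n)$. For $\tau\le n$, optional stopping gives
\[
 \E_{G_*}\frac{U_\tau}{r(\tau)}\ge4\,\E_{G_*}U_\tau\ge4r(n)>2V_R,
\]
which proves \eqref{eq:square}.

For \eqref{eq:squarelog}, let $p_-$ and $p_+$ be the smallest and largest points of $P$, so that $r(0)=(p_+-p_-)^2/4$. Put
\[
 G=\tfrac12G_*+\tfrac14\delta_{p_-}+\tfrac14\delta_{p_+},\qquad
 L=\log(1/V_R),\qquad j=\frac{L}{2\log(1/\eta)}.
\]
Fix $\tau\le n$. Suppose first that $\tau$ stops on some string $y$ of length $i<j$. Since $f_p(y)\ge\eta^i$ on $P$, this string contributes to $\E_G[U_\tau/r(\tau)]$ at least
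\[
 \frac1{r(0)}\min_d\int f_p(y)(d-p)^2\,G(dp)
 \ge\frac{\eta^i}{2}\ge\frac{e^{-L/2}}2\ge\frac{LV_R}{2}\ge jV_R.
\]
Here we used $e^{L/2}\ge L$ and $\log(1/\eta)\ge1$. Otherwise $\tau\ge j$ on every sequence, so $1/r(\tau)\ge4j$ and
\[
 \E_G\frac{U_\tau}{r(\tau)}\ge4j\,r_G(n)\ge2j\,r(n)\ge jV_R.
\]
Thus \eqref{eq:reduce} gives $V_F\ge jV_R^2/2$, which is \eqref{eq:squarelog}.

In the Bayes case use the given $G$ throughout, and $r_G$ in place of $r$. A string of length $i$ at which $\tau$ stops then contributes at least $\eta^i\Var_G(p)/r_G(0)=\eta^i$. The other steps are unchanged.
\end{proof}

The next theorem shows that both the exponent and the logarithm in \eqref{eq:squarelog} are correct. The choice $Q=\{1/5,4/5\}$ gives four-point parameter sets.

\begin{theorem}[A symmetric experiment attaining the bound]\label{thm:example}
Let $Q\subset[1/5,4/5]$ be a finite set containing $1/5$ and $4/5$. For sufficiently small $v>0$, put $\lambda=\log(1/v)$ and
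\[
 P=Q\cup\{1/5+\lambda^{-1/2},\ 4/5-v^{1/2}\}.
\]
There is a symmetric experiment with $O(v^{-2})$ channels in which
\[
 V_R\asymp v,\qquad V_F\asymp v^2\log(1/v).
\]
The same orders hold for $b_R,b_F$ under the uniform prior on $P\times\Gamma$. The constants depend only on $Q$.
\end{theorem}

\paragraph{Idea of the proof}
After a short pilot, the budget allows one of two searches. The first certainly yields a moderate sample, enough to separate the two means near $1/5$ but not the two near $4/5$. The second yields a sample large enough for both pairs, but fails with probability $v\lambda$. A response-only design loses order $v$ either way. The first search leaves a squared error of order $v$ near $4/5$, and a failure of the second costs $1/\lambda$ near $1/5$. A full design uses the pilot to attempt the second search only near $4/5$, where failure costs just $v$. The two small quantities then multiply.

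\begin{proof}
Let $\Delta$ be the smallest gap in $Q$, and put
\[
 m=\lceil16\lambda/\Delta^2\rceil,\qquad M_1=\lceil\lambda^3\rceil,\qquad
 M_2=\lceil v^{-2}\rceil,\qquad \varepsilon=v\lambda.
\]
Take a sure channel of cost $1/m$ and two banks. Bank $i$ has $3M_i$ channels of cost $1/M_i$. The live channel has response probability $1$ in bank 1 and $1-\varepsilon$ in bank 2. The budget is $B=5$. We take $v$ small enough that $M_1\ge m\ge4$ and that each added point of $P$ is within $\Delta/4$ of its endpoint.

\emph{Upper bound with outcome feedback.} Make $m$ sure contacts and select a point of $Q$ nearest to their mean. By Hoeffding's inequality, this is the point of $Q$ nearest to $p$ except with probability $2e^{-m\Delta^2/8}\le2v^2$. If the selected point is not an endpoint, report it.

If it is $1/5$, contact every channel of bank 1 once, at cost $3$, and spend the last unit on $M_1$ contacts to the live channel. Report whichever of $1/5$ and $1/5+\lambda^{-1/2}$ is nearer to the mean of these last outcomes. When $p$ is one of these two points, the error probability is at most $e^{-M_1/(2\lambda)}\le v^2$.

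If it is $4/5$, proceed in the same way with bank 2 and the pair $4/5-v^{1/2},\,4/5$, reporting $4/5$ if no outcomes are available. The scan misses the live channel with probability $\varepsilon$. Otherwise the last unit buys $K\sim\mathrm{Binomial}(M_2,1-\varepsilon)$ outcomes. When $p$ belongs to the pair, the error probability is then at most $\E e^{-Kv/2}\le e^{-M_2v/4}\le v$ for small $v$. An error within this pair has loss $v$. Altogether,
\begin{equation}\label{eq:exupper}
 b_F\le V_F\le2v^2+(\varepsilon+v)v=(\lambda+3)v^2.
\end{equation}

\emph{Lower bound without outcome feedback.} Let $G$ and $\nu$ be uniform on $P$ and $\Gamma$. The two live positions are then independent and uniform. Since $m/\lambda$ and $M_1v$ are bounded, \eqref{eq:twopoint} applied to the two pairs gives
\begin{equation}\label{eq:scales}
 r_G(5m)\ge c/\lambda,\qquad r_G(5M_1)\ge cv.
\end{equation}
Fix a response-only tree. Its \emph{silent run} is the path on which every sure contact responds and every bank contact fails.

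Suppose first that the silent run spends at most $9/4$ on bank 1. It then leaves at least a quarter of bank 1 untouched. It makes at most $5M_2$ contacts to bank 2, so at least a sixth of that bank is contacted at most once. The silent run therefore occurs with probability at least $\varepsilon/24$. On it $N\le5m$, and hence
\[
 \E_\nu r_G(N)\ge c\,\varepsilon/\lambda=cv.
\]

Suppose instead that the silent run spends more than $9/4$ on bank 1. Consider its first $\lfloor9M_1/4\rfloor+1\le5M_1/2$ contacts to that bank. With probability at least $1/6$ they all miss the live channel. Fix such a live position, and consider the path on which the sure channel and bank 1 respond as they should while all contacts to bank 2 fail. This path agrees with the silent run through those contacts. It therefore spends less than $11/4$ on bank 2 and leaves at least a twelfth of that bank untouched. It is the actual path whenever the second live channel is untouched, and on it $N\le5M_1$. Thus $\Pp_\nu(N\le5M_1)\ge1/72$, and \eqref{eq:scales} again gives $\E_\nu r_G(N)\ge cv$. By \eqref{eq:bR},
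\begin{equation}\label{eq:exlower}
 V_R\ge b_R\ge cv.
\end{equation}

\emph{The remaining inequalities.} The function $\phi(x)=x^2\log(1/x)$ increases on $(0,1/4]$, and $\phi(av)/\phi(v)\to a^2$ as $v\to0$ for fixed $a>0$. Theorem~\ref{thm:square} and \eqref{eq:exlower} give $b_F\ge c\phi(v)$. Theorem~\ref{thm:square} and \eqref{eq:exupper} give $\phi(V_R)\le C\phi(v)$, and hence $V_R\le Cv$.
\end{proof}

The exponent two can also be reached without changing the parameter set.

\begin{corollary}\label{cor:fixed}
There are a countable compact set $P\subset[1/5,4/5]$ and a sequence of symmetric experiments along which $V_R\to0$ and $\log V_F/\log V_R\to2$.
\end{corollary}
\begin{proof}
Start from $P_0=\{1/5,4/5\}$. At stage $i$, apply Theorem~\ref{thm:example} with $Q=P_{i-1}$. Take $v_i<1/i$ so small that the resulting set $P_i$ and experiment satisfy $V_R<1/i$ and $|\log V_F/\log V_R-2|<1/i$. In an experiment allowing at most $T$ contacts, every risk function is $(T+2)$-Lipschitz in $p$. Hence there is $\delta_i>0$ such that both inequalities survive the addition to $P_i$ of any points within $\delta_i$ of $P_0$. Choose all later $v_j$ small enough to respect this tolerance, and let $P=\bigcup_iP_i$. Its only accumulation points are $1/5$ and $4/5$.
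\end{proof}

\section{The exact order for a finite parameter set}\label{sec:finite}
Fix a finite set $P\subset(0,1)$ with at least two points. For a pair $\alpha=(p,p')$ with $p<p'$ in $P$, define the Chernoff coefficient
\[
 z_\alpha=\min_{0\le s\le1}\bigl\{p^{1-s}(p')^s+(1-p)^{1-s}(1-p')^s\bigr\}\in(0,1).
\]
Let $s_\alpha\in(0,1)$ be the minimizer and put $q_\alpha=p^{1-s_\alpha}(p')^{s_\alpha}/z_\alpha$. When $Y\sim\mathrm{Bernoulli}(q_\alpha)$, the log-likelihood ratio $X=\log\{f_{p'}(Y)/f_p(Y)\}$ has mean zero. Denote its variance by $\sigma_\alpha^2$. Put $z=\max_\alpha z_\alpha$, call $\alpha$ \emph{hardest} if $z_\alpha=z$, and define
\[
 \gamma_\alpha=\frac{\pi^2}{2}\sigma_\alpha^2s_\alpha^2(1-s_\alpha)^2,\qquad
 \gamma=\min_{\alpha\text{ hardest}}\gamma_\alpha,\qquad
 \kappa=\Bigl(\frac{3\gamma}{\log(1/z)}\Bigr)^{1/3},\qquad
 A=\frac{2\log(1/z)}{(1-z)^2}.
\]
For positive integers $M,n$, let $\mathcal E(M,n)$ be the following symmetric experiment. It has a sure channel of cost $M$, one bank of $M$ unit-cost channels whose live channel responds with probability $1-z$, and budget $nM$.

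\begin{theorem}[Cube-root law]\label{thm:finite}
The following statements hold with constants depending only on $P$.
\begin{enumerate}
\item[(a)] In every experiment, with $L=\log(1/V_R)$,
\begin{equation}\label{eq:finite}
 V_F/V_R\ge c\,L^{5/6}\exp(-\kappa L^{1/3}).
\end{equation}
\item[(b)] In $\mathcal E(M,n)$ with $M\ge A$,
\begin{equation}\label{eq:finiteex}
 V_R\asymp n^{-1/2}z^n,\qquad
 V_F\le Cn^{1/3}z^n\exp\bigl\{-(1-A/M)(3\gamma n)^{1/3}\bigr\}.
\end{equation}
If also $M\ge n^{1/3}$, then $V_F/V_R\asymp L^{5/6}\exp(-\kappa L^{1/3})$.
\end{enumerate}
The same statements hold for $b_F,b_R$ under $G\times\nu$, where $G$ has support $P$, the constants may depend on $G$, and $\nu$ is arbitrary in (a) and uniform in (b).
\end{theorem}

For $P=\{1/5,4/5\}$ we have $z=4/5$, $\gamma=\pi^2(\log2)^2/8$, $\kappa\approx1.997$ and $A<12$. Thus one sure channel and a bank of twelve give $V_R/V_F\ge\exp(cB^{1/3})$ for large budgets $B=12n$.

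\paragraph{Idea of the proof}
In $\mathcal E(M,n)$, a sure contact multiplies the error probability by about $z$. A sweep of the bank has the same cost and multiplies the probability of not finding the live channel by $z$. The two actions have the same exponent, but a failed sweep leaves the likelihood ratio unchanged. A full policy can therefore sample until the log-likelihood ratio is far from zero and then retain that advantage by switching to the bank. The following lemma, proved in Appendix~\ref{app:walk}, determines the value of the best switching rule.

\begin{lemma}[Stopping a walk away from zero]\label{lem:walk}
Let $S_k$ be a random walk from zero with bounded, independent, identically distributed increments of mean zero and variance $\sigma^2>0$. Fix $0<s<1$, and put $\psi(x)=\max\{sx,-(1-s)x\}$ and $\gamma=\pi^2\sigma^2s^2(1-s)^2/2$. There are constants $c,C$, depending only on $s$ and the increment law, such that for all $n\ge1$:
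\begin{enumerate}
\item[(i)] every stopping time $\tau\le n$ satisfies
$\E[\sqrt{\tau+1}\,e^{-\psi(S_\tau)}]\ge cn^{5/6}e^{-(3\gamma n)^{1/3}}$;
\item[(ii)] for every real $x$, some stopping time $\tau\le n$ satisfies
$\E e^{-\psi(x+S_\tau)}\le Cn^{1/3}e^{-(3\gamma n)^{1/3}}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
In the minimax case let $G$ be uniform on $P$. For a pair $\alpha=(p,p')$, let $S_k$ be the log-likelihood ratio of the first $k$ outcomes, and let $\psi_\alpha$ be the function in Lemma~\ref{lem:walk} with $s=s_\alpha$. On strings of length $k$,
\begin{equation}\label{eq:tilt}
 f_p=z_\alpha^kf_{q_\alpha}e^{-s_\alpha S_k},\qquad
 f_{p'}=z_\alpha^kf_{q_\alpha}e^{(1-s_\alpha)S_k},\qquad
 \min\{f_p,f_{p'}\}=z_\alpha^kf_{q_\alpha}e^{-\psi_\alpha(S_k)}.
\end{equation}
For a full tree and fixed $\rho$, summing over leaves the smaller of their probabilities under $p$ and $p'$ therefore gives
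\[
 O_\alpha=\E_{q_\alpha,\rho}\bigl[z_\alpha^Ne^{-\psi_\alpha(S_N)}\bigr].
\]
The maximum likelihood estimator over $P$ errs only where another point is at least as likely as the true one. Its risk is thus at most $\sum_\alpha O_\alpha$. Conversely, as in the first step of \eqref{eq:twopoint}, every string $y$ of length $k$ satisfies
\begin{equation}\label{eq:postlower}
 \Pp_G(y)U_k(y)\ge c\min\{f_p(y),f_{p'}(y)\}.
\end{equation}

Under $q_\alpha$, the variable $S_k$ is a fixed nonzero multiple of a centered binomial variable. Its largest atom has order $(k+1)^{-1/2}$ and lies at bounded distance from zero. Summing over its lattice gives $\E_{q_\alpha}e^{-\psi_\alpha(S_k)}\asymp(k+1)^{-1/2}$. Hence, for some $C_1\ge1$,
\begin{equation}\label{eq:fixedsample}
 \frac{cz^k}{\sqrt{k+1}}\le r_G(k)\le r(k)\le w(k):=\frac{C_1z^k}{\sqrt{k+1}}.
\end{equation}

\emph{Part (a).} Put $n=\lceil(L+\log(2C_1))/\log(1/z)\rceil$, so that $w(n+1)\le V_R/2$. Choose a hardest pair with $\gamma_\alpha=\gamma$. By \eqref{eq:tilt}, \eqref{eq:postlower} and Lemma~\ref{lem:walk}(i), every $\tau\le n$ satisfies
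\[
 \E_G\frac{U_\tau}{w(\tau)}\ge c\,\E_{q_\alpha}\bigl[\sqrt{\tau+1}\,e^{-\psi_\alpha(S_\tau)}\bigr]
 \ge cn^{5/6}e^{-(3\gamma n)^{1/3}}.
\]
Since $n\asymp L$ and $(3\gamma n)^{1/3}=\kappa L^{1/3}+O(1)$, Proposition~\ref{prop:reduce} proves \eqref{eq:finite}. Its Bayes version follows in the same way.

\emph{Part (b), response-only designs.} Using only the sure channel gives $V_R\le w(n)$. For the converse, fix a response-only tree and follow the path on which all bank contacts fail. Suppose that it makes $k\le n$ sure contacts and $m_h$ contacts to bank channel $h$. Then $\sum_hm_h\le M(n-k)$. Under uniform $\nu$ this path has probability $M^{-1}\sum_hz^{m_h}\ge z^{n-k}$, by convexity. Equations \eqref{eq:bR} and \eqref{eq:fixedsample} give $V_R\ge b_R\ge cn^{-1/2}z^n$.

\emph{Part (b), the full policy.} We may assume that $n$ is large. Distinct hardest pairs have distinct values of $q_\alpha$. Indeed, \eqref{eq:tilt} shows that both members of such a pair solve $D(q_\alpha\|\cdot)=\log(1/z)$, and strict convexity allows at most two solutions.

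Make $k_0=\lceil\sqrt n\rceil$ sure contacts, and select a hardest pair $\hat\alpha$ for which $q_{\hat\alpha}$ is nearest to their mean. Continue sure contacts according to Lemma~\ref{lem:walk}(ii) for that pair, started from its current log-likelihood ratio with horizon $n-k_0$. Let $\tau\in[k_0,n]$ be the total number of sure contacts. Spend the rest of the budget in $t=n-\tau$ rounds of $M$ bank contacts. Until a response has occurred, each round visits every bank channel once. All later rounds use only the live channel. Finally, report the maximum likelihood estimator.

Let $N'$ count the bank responses and put $\beta=A/M\le1$. Since $z^\beta\le1-\beta(1-z)$, the number $R$ of responses in a round spent on the live channel satisfies
\[
 \E z^{\beta R}=\{z+(1-z)z^\beta\}^M\le\{1-\beta(1-z)^2\}^M\le z^2.
\]
Splitting according to the round of the first response gives, for each live position,
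\begin{equation}\label{eq:search}
 \E[z^{\beta N'}\mid\tau]\le z^t+\sum_{j=1}^tz^{j-1}(1-z)z^{2(t-j)}\le(1+1/z)z^{n-\tau}.
\end{equation}
By \eqref{eq:tilt}, both $z_\alpha^ke^{-s_\alpha S_k}$ and $z_\alpha^ke^{(1-s_\alpha)S_k}$ have mean one under $q_\alpha$. Therefore, for every pair and all $x,k$,
\begin{equation}\label{eq:interpolate}
 z_\alpha^k\,\E_{q_\alpha}e^{-\psi_\alpha(x+S_k)}
 \le\min\{z^k,e^{-\psi_\alpha(x)}\}\le z^{\beta k}e^{-(1-\beta)\psi_\alpha(x)}.
\end{equation}
Given $\tau$, the count $N'$ is independent of the outcomes. Condition on the first $\tau$ outcomes and on $N'$, and apply \eqref{eq:interpolate} and then \eqref{eq:search}. This yields
\[
 O_\alpha\le Cz^n\,\E_{q_\alpha}\bigl[(z_\alpha/z)^\tau e^{-(1-\beta)\psi_\alpha(S_\tau)}\bigr].
\]
If $\alpha$ is not hardest, the expectation is at most $e^{-c\sqrt n}$ because $\tau\ge k_0$. If it is hardest, Hoeffding's inequality gives $\Pp_{q_\alpha}(\hat\alpha\ne\alpha)\le2e^{-c\sqrt n}$. On $\{\hat\alpha=\alpha\}$, Jensen's inequality and Lemma~\ref{lem:walk}(ii) bound the conditional expectation given the pilot by
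\[
 Cn^{1/3}\exp\bigl\{-(1-\beta)(3\gamma_\alpha(n-k_0))^{1/3}\bigr\}.
\]
Now $\gamma_\alpha\ge\gamma$, $(n-k_0)^{1/3}=n^{1/3}+O(1)$, and $e^{-c\sqrt n}\le Ce^{-(3\gamma n)^{1/3}}$. Summing over pairs proves the bound on $V_F$, and hence on $b_F$, in \eqref{eq:finiteex}.

Finally, $L=n\log(1/z)+O(\log(n+1))$, so $\kappa L^{1/3}=(3\gamma n)^{1/3}+O(1)$. If $M\ge n^{1/3}$, then $\beta n^{1/3}\le A$, and \eqref{eq:finiteex} matches \eqref{eq:finite} up to a constant.
\end{proof}

\section{Correlated priors allow an exponential gain}\label{sec:joint}
When the prior couples $p$ and $\rho$, response indicators carry information about the mean, and the square law no longer holds.

\begin{theorem}\label{thm:joint}
In every experiment, every joint prior with $p\in[\eta,1-\eta]$, $\eta>0$, and $b_R>0$ satisfies
\begin{equation}\label{eq:joint}
 b_F\ge\frac{b_R}{2}\exp\Bigl\{-\frac{\log(1/\eta)}{2b_R}\Bigr\}.
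\end{equation}
Conversely, for each integer $m\ge400$ there are a symmetric five-channel experiment and a joint prior with $p\in[1/5,4/5]$ such that $b_R\asymp1/m$ and $b_F\le e^{-m/8}$.
\end{theorem}
\begin{proof}
Let $(\T,d)$ be a Bayes optimal full tree and estimator, and put $j=1/(2b_R)$. Run the response-only tree $\T^{\mathbf 0}$ that replaces all outcomes by zeros. If $N\ge j$, report the mean of the true outcomes. This contributes at most $1/(4j)=b_R/2$ to the risk. If $N<j$, report the value of $d$ on the fictitious history. For fixed $(p,\rho)$, a leaf of $\T^{\mathbf 0}$ with $k<j$ responses has $(1-p)^{-k}\le\eta^{-j}$ times the probability of the corresponding all-zero leaf of $\T$, and the same loss. Hence $b_R\le b_R/2+\eta^{-j}b_F$, which is \eqref{eq:joint}.

For the example take a sure channel of cost $1/m$, two banks of two channels each, and budget $3$. Each bank channel costs $2$, and live channels always respond. Let $\xi_1,\xi_2$ be independent fair bits giving the live positions. According to a further independent fair coin, set
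\[
 p=1/5+\xi_1m^{-1/2}\qquad\text{or}\qquad p=4/5-\xi_2m^{-1/2}.
\]
Since $|p-1/2|\ge1/4$, a pilot of $m$ sure contacts identifies the coin except with probability $e^{-m/8}$. One contact to the appropriate bank then reveals $p$. Thus $b_F\le e^{-m/8}$.

A response-only tree can afford at most one bank contact and sees nothing random before making it. So there is a bank $i$ that it never contacts. Condition on the other bit and on the coin selecting side $i$, which has probability $1/2$. The response history is then deterministic, and at most $3m$ outcomes must distinguish two equally likely means at distance $m^{-1/2}$. By \eqref{eq:twopoint}, $b_R\ge c/m$. The sure channel alone gives $b_R\le1/(12m)$.
\end{proof}

\begin{remark}
Some restriction on $p$ is needed in \eqref{eq:joint}. Let $p$ be uniform on $\{0,1/2,1\}$ and $B=3$. Take a sure channel of cost $1$ and, for $i=0,1$, a channel of cost $2$ that responds exactly when $p=i$. Observing $Y_1$ and then contacting channel $Y_1$ identifies $p$. A response-only tree omits some channel $i$ and cannot always separate $p=i$ from $p=1/2$. Hence $b_F=0<b_R$.
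\end{remark}

\section{Discussion}\label{sec:discussion}
A common outcome distribution and symmetry among channels do not by themselves make outcome feedback unimportant. Different parts of the parameter set can favour different distributions of the sample size, and a few outcomes may show which part is relevant. For means in $[1/5,4/5]$, the largest gain is exponential under correlated priors and quadratic, up to one logarithm, under product priors or the minimax criterion. For a fixed finite set of means it is subpolynomial in the risk. In the minimax problem it is bounded as soon as the set contains an interval.

These are extremal statements. The experiment of Theorem~\ref{thm:example} has many channels with very unequal costs. In Theorem~\ref{thm:finite} the response probability is tuned to the Chernoff coefficient, and matching the lower bound up to a constant uses about $L^{1/3}$ channels. We have not identified the largest gain for a prescribed number of channels. For sets that reach $0$ or $1$ we prove $V_F\ge V_R^2$ but not the extra logarithm, so the answer over all $P\subseteq[0,1]$ is determined only up to that factor. The best constant in Remark~\ref{rem:interval} is also not determined here.

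\appendix
\section{Proof of the stopping lemma}\label{app:walk}
\paragraph{A test function}
Let $J=\{\psi\le1\}=[-1/(1-s),1/s]$ and
\[
 g(y)=\sin\{\pi(1-s)(1-sy)\}.
\]
This function is positive inside $J$, has simple zeros at its endpoints, and satisfies $\frac12\sigma^2g''=-\gamma g$. By concavity, $g(y)-yg'(y)\ge g(0)>0$ on $J$. Choose a compact interval $J'$ containing $J$ in its interior such that $g-yg'>0$ on $J'$ and $g'\ne0$ on $J'\setminus J$. Redefine $g$ outside $J'$ by continuing its tangent lines. Then $g'$ is bounded, $g-yg'$ is positive and bounded, and $g/(1-\psi)$ lies between two positive constants wherever it is defined.

For $\ell>0$ put $\Phi_\ell(x)=\ell g(x/\ell)$. Let $X$ be an increment of the walk. There is $D\ge1$ such that
\begin{equation}\label{eq:shape}
 \Phi_\ell(x)=\theta\,\{\ell-\psi(x)\}\ \text{ for some }\theta\in[1/D,D],\qquad
 0\le\partial_\ell\Phi_\ell\le D,\qquad|\partial_x\Phi_\ell|\le D.
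\end{equation}
Increasing $D$ if necessary, we also have, for every $a>0$ and all $\ell$ sufficiently large in terms of $a$,
\begin{equation}\label{eq:onestep}
 \bigl|\E\Phi_\ell(x+X)-e^{-\gamma/\ell^2}\Phi_\ell(x)\bigr|\le D\ell^{-2}
 \qquad\text{whenever }\Phi_\ell(x)\ge-a.
\end{equation}
Indeed, the condition gives $\psi(x)\le\ell+Da$, so $x/\ell$ and $(x+X)/\ell$ lie in $J'$ for large $\ell$. In that range $\frac12\sigma^2\Phi_\ell''=-\gamma\ell^{-2}\Phi_\ell$, $|\Phi_\ell'''|\le\pi^3\ell^{-2}$ and $|\Phi_\ell|\le\ell$. Taylor's formula proves \eqref{eq:onestep} with $D$ independent of $a$.

Fix $a$ so large that
\[
 a\gamma/2\ge D+2\gamma D,\qquad a\ge1+D(1+\|X\|_\infty).
\]
Then take $K$ sufficiently large, independently of $n$, and define
\[
 \ell_k=\{K^3+3\gamma(n-k)\}^{1/3},\qquad0\le k\le n.
\]
In particular we require \eqref{eq:onestep} and $1-e^{-\gamma/\ell^2}\ge\gamma/(2\ell^2)$ for all $\ell\ge K/2$. The mean value theorem gives
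\[
 \gamma\ell_k^{-2}\le\ell_k-\ell_{k+1}\le\gamma\ell_{k+1}^{-2}\le2\gamma\ell_k^{-2}\le1.
\]
Summing, we obtain, uniformly in $k$ and $n$,
\begin{equation}\label{eq:sum}
 \sum_{i=k}^{n-1}\gamma\ell_i^{-2}=\ell_k+O(1),\qquad \ell_0=(3\gamma n)^{1/3}+O(1).
\end{equation}

\paragraph{Proof of (i)}
We narrow the strip at early times to account for the weight $\sqrt{\tau+1}$. Put
\[
 h_k=\tfrac12\log\frac{n+1}{k+1},\qquad \tilde\ell_k=\ell_k-h_k.
\]
For large $K$ we have $0\le h_k\le\frac12\log(n-k+1)\le\ell_k/2$. Since $h_k$ decreases, $\tilde\ell_{k+1}\ge\tilde\ell_k-2\gamma\tilde\ell_k^{-2}$. If $\Phi_{\tilde\ell_k}(x)\ge-a$, then \eqref{eq:shape}, \eqref{eq:onestep} and the choice of $a$ give
\[
 \E\Phi_{\tilde\ell_{k+1}}(x+X)+a
 \ge e^{-\gamma/\tilde\ell_k^2}\Phi_{\tilde\ell_k}(x)+a-(D+2\gamma D)\tilde\ell_k^{-2}
 \ge e^{-\gamma/\tilde\ell_k^2}\{\Phi_{\tilde\ell_k}(x)+a\}.
\]
It follows that
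\[
 Z_k=\exp\Bigl(-\sum_{i=k}^{n-1}\gamma\tilde\ell_i^{-2}\Bigr)\bigl(\Phi_{\tilde\ell_k}(S_k)+a\bigr)_+
\]
is a submartingale; the required inequality is trivial where $Z_k=0$. By \eqref{eq:shape}, $(\Phi_\ell(x)+a)_+\le Ce^{\ell-\psi(x)}$ for all $x$. Together with $\tilde\ell_i\le\ell_i$ and \eqref{eq:sum}, this yields
\begin{equation}\label{eq:dominate}
 Z_k\le Ce^{-h_k-\psi(S_k)}=C\sqrt{\frac{k+1}{n+1}}\,e^{-\psi(S_k)}.
\end{equation}
Moreover,
\[
 \sum_{i=0}^{n-1}(\tilde\ell_i^{-2}-\ell_i^{-2})
 \le C\sum_{i=0}^{n-1}\frac{h_i}{\ell_i^3}\le C\sum_{i=0}^{n-1}\frac{h_i}{n-i}\le C.
\]
For the last step, use $h_i\le(n-i)/n$ when $i\ge n/2$, and $\sum_ih_i\le(n+1)/2$ for the other terms. Since $\Phi_{\tilde\ell_0}(0)\ge g(0)\ell_0/2$, we conclude that $Z_0\ge c\,\ell_0e^{-\ell_0}$. Optional stopping gives $\E Z_\tau\ge Z_0$, and \eqref{eq:sum} and \eqref{eq:dominate} prove (i).

\paragraph{Proof of (ii)}
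Let $\tau$ be the first $k\le n$ with $\Phi_{\ell_k}(x+S_k)\le2a$, or $n$ if there is none. By \eqref{eq:shape} and $\ell_n=K$, in both cases
\begin{equation}\label{eq:exit}
 e^{-\psi(x+S_\tau)}\le Ce^{-\ell_\tau}.
\end{equation}
If $\tau=0$ this proves (ii). Otherwise consider
\[
 Z_k'=\exp\Bigl(-\sum_{i=k}^{n-1}\gamma\ell_i^{-2}\Bigr)\bigl(\Phi_{\ell_k}(x+S_k)-a\bigr).
\]
At a point $u$ with $\Phi_{\ell_k}(u)>2a$, monotonicity in $\ell$ and \eqref{eq:onestep} give
\[
 \E\Phi_{\ell_{k+1}}(u+X)-a\le e^{-\gamma/\ell_k^2}\Phi_{\ell_k}(u)+D\ell_k^{-2}-a
 \le e^{-\gamma/\ell_k^2}\{\Phi_{\ell_k}(u)-a\}.
\]
Thus $Z'_{k\wedge\tau}$ is a supermartingale. In one step, $\Phi_{\ell_k}(x+S_k)$ changes by at most $D(1+\|X\|_\infty)\le a-1$, so its value at $\tau$ is at least $a+1$. Equations \eqref{eq:sum} and \eqref{eq:exit} now imply $e^{-\psi(x+S_\tau)}\le CZ'_\tau$. Therefore
\[
 \E e^{-\psi(x+S_\tau)}\le CZ_0'\le C\ell_0e^{-\ell_0}\le Cn^{1/3}e^{-(3\gamma n)^{1/3}},
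\]
which completes the proof of Lemma~\ref{lem:walk}.\qed

\end{document}
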